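# A Sharp Group Size Threshold for Optimal Scenario Grouping with Well-Conditioned Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouping scenarios strengthens the nonanticipative relaxation of a stochastic program. We ask how large optimally chosen groups must be to close the gap. We consider $K$ independently sampled scenarios whose costs, relative to an optimal solution, are controlled linearly by a random vector in $\mathbb R^d$. This vector has a smooth density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$. We show that groups of size at most $P$ drive the gap to zero, for every such program, if and only if $P\ge 1+\sqrt\kappa$. The threshold does not depend on $d$. If in addition the optimal solution has a positive margin, the gap is exactly zero with probability tending to one. Finally, for $P>1+\sqrt\kappa$ and $d>2(P-1)$, we prove that the expected gap is $O(K^{-(P-1)/d})$ and that this rate is attained.

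## 1 Introduction

A lower bound for a stochastic program can be obtained by partitioning its scenarios and letting each group choose its own first-stage solution. Ryan, Ahmed, Dey and Rajan [12] proposed choosing the partition by optimization. On their supply chain instances, optimized groups of size four close more than 98% of the nonanticipativity gap, while random groups of that size close between 69% and 89%. This raises a question: can optimized groups of a fixed size close the whole gap as the number of scenarios grows, and if so, what determines that size?

We answer this question for independently sampled scenarios whose cost differences are controlled by a log-concave vector in $\mathbb R^d$ with condition number $\kappa$ (Assumption A below). The worst-case threshold is $P=1+\sqrt\kappa$ (Theorems 5 and 6). Thus triples suffice when $\kappa\le4$, and groups of four suffice when $\kappa\le9$, in every dimension. Strictly above the threshold, and for $d>2(P-1)$, the worst-case expected gap has order $K^{-(P-1)/d}$ (Theorem 9). These results concern the best grouping as $K\to\infty$ with $d$ fixed. They do not give a fast algorithm for finding it.

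We next review related work. Hierarchies of group bounds appear in [13], and bounds from sampled partitions in [3]. The authors of [12] prove that optimal grouping is NP-hard and give a finite algorithm, whose analysis allows the group size to reach $K$.

Our threshold rests on a result about *complete mixability*, the existence of identically distributed random variables with constant sum. On the line, it is characterized for monotone densities [15]. The corresponding condition for Gaussians with unequal variances is a polygon inequality [16], and sums of three multivariate Gaussians are studied in [9]. The survey [17] notes how little is known in higher dimension. We prove a matrix polygon inequality with the sharp constant, and combine it with Caffarelli's theorem [4] and a stepwise coupling of Itô integrals. Song [14, Lemma 2.4], who also credits an earlier argument of Eldan, uses these last two tools to write random vectors as sums of Gaussians.

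For pairs, the finite-sample problem is a random matching problem [1]. Standard Wasserstein estimates [7] give the rate $K^{-1/d}$ for $d>2$, with no improvement as $P$ grows. Multi-index assignment with independent costs is settled in [8], but our group sums are strongly dependent. We compare the sample with one that contains a planted grouping. The comparison combines an entropy argument in the style of Radhakrishnan [11] with diffusion estimates from [10]. Diffusion smoothing was used for two-sample matching in [2].

## 2 Grouping Sampled Scenarios

### 2.1 Preliminaries

Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$, and put $f_k(x)=f(x,\xi_k)/K$. We assume that all minima below are attained and measurable. For a partition $\mathcal M=\{\mathcal K_1,\dots,\mathcal K_M\}$ of the scenarios into nonempty groups, let
$$z^*=\min_{x\in\mathcal X}\sum_{k=1}^Kf_k(x),\qquad z_{\mathcal M}=\sum_{m=1}^M\min_{x\in\mathcal X}\sum_{k\in\mathcal K_m}f_k(x).$$
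The value $z_{\mathcal M}$ is the grouped bound of [12] with zero multipliers. We study the gap left by the best grouping,
$$\Delta_K(P)=z^*-\max\{z_{\mathcal M}:|\mathcal K_m|\le P\ \ \forall m\}\ \ge0 .$$

A law on $\mathbb R^d$ is *$\kappa$-conditioned* if it has mean zero and a density $e^{-V}$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha>0$ and $\beta=\kappa\alpha$.

> *Assumption A.* There are a point $x^*\in\mathcal X$, a function $r:\mathcal X\to[0,\infty)$, a bounded map $\Phi:\mathcal X\to\mathbb R^d$, and a vector $g(\xi)$ with a $\kappa$-conditioned law $\mu$, such that
> $$f(x,\xi)-f(x^*,\xi)\ge r(x)+\langle g(\xi),\Phi(x)\rangle\qquad\forall x,\xi .$$
> The program *has a margin* if, for some $\delta>0$, we have $r(x)\ge\delta|\Phi(x)|$ for all $x$.

The assumption covers the following two settings. In each, $x^*$ minimizes the expected cost.

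1. The set $\mathcal X$ is finite, and the centered vector of differences $f(x,\xi)-f(x^*,\xi)$, $x\ne x^*$, is $\kappa$-conditioned or is a linear image of such a vector. Here $r$ is the expected excess cost, and there is a margin whenever $x^*$ is the unique minimizer. Jointly Gaussian costs have $\kappa=1$.
2. The set $\mathcal X$ is compact and convex, $f(\cdot,\xi)$ is convex and differentiable, and the centered gradient at $x^*$ is $\kappa$-conditioned. Here $\Phi(x)=x-x^*$ and $r(x)=\langle\mathbb E\nabla f(x^*,\xi),x-x^*\rangle$.

Write $g_k=g(\xi_k)$ and $S_m=\sum_{k\in\mathcal K_m}g_k$. Constants $c,C>0$ may change from line to line, but never depend on the sample size.

**Lemma 1.** *Under Assumption A, $z^*-z_{\mathcal M}\le K^{-1}\sup_x|\Phi(x)|\sum_m|S_m|$. If the program has margin $\delta$ and $|S_m|\le\delta$ for all $m$, then $z_{\mathcal M}=z^*$.*

*Proof.* Since $z^*\le\sum_kf_k(x^*)$, we have
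$$K(z^*-z_{\mathcal M})\le\sum_m\sup_x\big(-|\mathcal K_m|\,r(x)-\langle S_m,\Phi(x)\rangle\big).$$
Both claims follow. □

### 2.2 A test program

Our lower bounds use the following program. Given a $\kappa$-conditioned vector $g=(g^1,\dots,g^d)$ and $\delta\ge0$, let
$$\mathcal X=\{0,\pm e_1,\dots,\pm e_d\},\qquad f(0,\xi)=0,\qquad f(\pm e_j,\xi)=\delta-g^j. \tag{1}$$
It satisfies Assumption A, and has a margin if $\delta>0$.

Lagrange multipliers add a linear function to each group's objective. By symmetry, this cannot increase any group's minimum in (1). Hence our lower bounds, like our upper bounds, remain valid when multipliers are optimized together with the grouping.

## 3 The Group Size Threshold

We first couple $P$ copies of $\mu$ so that their sum is zero. We then turn this coupling into a grouping of the sample, and show that the condition on $P$ cannot be weakened. Let
$$\mathcal H=\{(x_1,\dots,x_P)\in(\mathbb R^d)^P:x_1+\dots+x_P=0\}.$$

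### 3.1 Couplings with constant sum

**Lemma 2.** *Let $P\ge2$ and $I\preceq\Sigma_i\preceq(P-1)^2I$ for $i=1,\dots,P$. There is a centered Gaussian vector $(Y_1,\dots,Y_P)$ supported on $\mathcal H$ with $\operatorname{Cov}Y_i=\Sigma_i$.*

*Proof.* The attainable tuples of covariances form a convex cone. It is closed, because the diagonal blocks of a positive semidefinite matrix bound all its entries. By separation, it suffices to prove $\sum_i\operatorname{tr}(\Lambda_i\Sigma_i)\ge0$ for all symmetric matrices $\Lambda_i$ satisfying
$$\sum_ix_i^\top\Lambda_ix_i\ge0\qquad\forall x\in\mathcal H. \tag{2}$$
Taking $x_i=-x_j$ and the other components zero gives $\Lambda_i+\Lambda_j\succeq0$ for $i\ne j$. Thus $\Lambda=\sum_i\Lambda_i\succeq0$.

For each $\Lambda_i$, choose orthonormal eigenvectors for its negative eigenvalues. If there are none for any $i$, we are done. Otherwise, let $R$ have all these vectors as its columns, and let the diagonal matrix $D$ contain the absolute values of their eigenvalues. For a coefficient vector $w$, let $u_i$ be the part of $Rw$ contributed by the eigenvectors of $\Lambda_i$. Then
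$$\sum_iu_i=Rw,\qquad\sum_i\Lambda_iu_i=-RDw,\qquad\sum_iu_i^\top\Lambda_iu_i=-w^\top Dw .$$
By (2), $Rw=0$ implies $w=0$. So $\Gamma=R^\top R$ is positive definite. Its diagonal entries equal one, so those of $\Gamma^{-1}$ are at least one.

Applying (2) to $x_i=u_i-Rw/P$ gives
$$-D+\frac{\Gamma D+D\Gamma}{P}+\frac{R^\top\Lambda R}{P^2}\succeq0 .$$
Take the trace against $\Gamma^{-1}$. Since $R\Gamma^{-1}R^\top$ is an orthogonal projection and $\Lambda\succeq0$,
$$\operatorname{tr}D\le\operatorname{tr}(D\Gamma^{-1})\le\frac2P\operatorname{tr}D+\frac1{P^2}\operatorname{tr}\Lambda .$$
Hence $\operatorname{tr}\Lambda\ge P(P-2)\operatorname{tr}D$. The positive eigenvalues of the $\Lambda_i$ add up to $\operatorname{tr}\Lambda+\operatorname{tr}D$, and therefore
$$\sum_i\operatorname{tr}(\Lambda_i\Sigma_i)\ge\operatorname{tr}\Lambda+\operatorname{tr}D-(P-1)^2\operatorname{tr}D\ge0. \qquad\square$$

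Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $G\sim\gamma$.

**Lemma 3.** *Let $\mathcal J$ be a compact convex set of $d\times d$ matrices whose singular values lie in $[s,(P-1)s]$, where $s>0$. Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $\nabla F\in\mathcal J$ almost everywhere and $\mathbb EF(G)=0$. Then there is a coupling of $G_1,\dots,G_P\sim\gamma$ with $\sum_iF(G_i)=0$ almost surely.*

*Proof.* The matrix $J(t,x)=\mathbb E\nabla F(x+\sqrt{1-t}\,G)$ belongs to $\mathcal J$ and is continuous for $t<1$. For a Brownian motion $B$, Itô's formula gives
$$F(B_1)=\int_0^1J(t,B_t)\,dB_t .$$
The left Riemann sums with step $1/n$ converge to this integral in $L^2$.

We construct $P$ random walks $B^1,\dots,B^P$ on this time grid, starting at zero. At time $t$, put $J_i=J(t,B^i_t)$. By Lemma 2 we can draw centered Gaussians $Y_i$ with covariances $J_iJ_i^\top/n$ and sum zero. Choosing the joint covariance of least Frobenius norm makes this step measurable. Give walk $i$ the increment $J_i^{-1}Y_i$.

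Conditionally on the past, each increment has law $N(0,I/n)$. So each walk is a Brownian motion observed on the grid. The $P$ Riemann sums add up to zero, which gives $\sum_iF(B^i_1)\to0$ in $L^2$. Any weak limit point of $(B^1_1,\dots,B^P_1)$ is the required coupling. □

We use Caffarelli's contraction theorem [4] in the following form (see [5]). If $\nabla^2V_1\preceq bI$ and $\nabla^2V_2\succeq aI$ with $a>0$, then the optimal quadratic transport map from the density $e^{-V_1}$ to the density $e^{-V_2}$ is $\sqrt{b/a}$-Lipschitz.

This map is the gradient of a convex function. Applying the theorem in both directions, the map $T$ from $\gamma$ to $\mu$ is a bi-Lipschitz bijection. Its Jacobian is symmetric and satisfies, almost everywhere,
$$\beta^{-1/2}I\preceq\nabla T\preceq\alpha^{-1/2}I. \tag{3}$$

**Proposition 4.** *If $\mu$ is $\kappa$-conditioned and $P\ge1+\sqrt\kappa$, then $P$ vectors with law $\mu$ can be coupled to have sum zero.*

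*Proof.* Apply Lemma 3 with $F=T$, $s=\beta^{-1/2}$, and $\mathcal J$ the set of symmetric matrices satisfying (3). □

### 3.2 From couplings to groups

To make the gap exactly zero, every group must be balanced, including those that contain the most extreme scenarios.

**Theorem 5.** *Suppose that Assumption A holds and $P\ge1+\sqrt\kappa$. Then $\Delta_K(P)\to0$ in probability as $K\to\infty$. If the program has a margin, then $\Pr(\Delta_K(P)=0)\to1$.*

*Proof.* By Lemma 1, it suffices to show that the minimum of $\max_m|S_m|$ over admissible groupings tends to zero in probability.

We form two lists of $K$ points. The first consists of the independent Gaussians $T^{-1}(g_k)$. The second consists of $\lfloor K/P\rfloor$ independent copies of the tuple $(G_1,\dots,G_P)$ from the proof of Proposition 4, padded with copies of $T^{-1}(0)$. The image of the second list under $T$ splits into zero-sum groups of size $P$ or one. Since $T$ is Lipschitz, it is enough to match the two lists within distance $2\rho\sqrt d$, with probability tending to one, for each fixed $\rho>0$.

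Tile $\mathbb R^d$ by cubes of side $\rho$, and retain the $L=\Theta((\log K)^d)$ cubes that meet $[-\log K,\log K]^d$. With probability tending to one, both lists lie in the box of half this size.

For a union $A$ of retained cubes, put $u(A)=K\gamma(A)$, and let $N(A)$ count the points of either list in $A$. Apart from padding, the count in a cube $Q$ is a sum of at most $P$ binomial variables. Thus $\mathbb E(N(Q)-u(Q))^2\le Cu(Q)$. By Markov's inequality, with probability $1-O(1/L)$ both lists satisfy
$$\sum_Q\frac{(N(Q)-u(Q))^2}{u(Q)}\le L^2 .$$
The Cauchy–Schwarz inequality then gives, simultaneously for all $A$,
$$|N(A)-u(A)|\le L\sqrt{u(A)}. \tag{4}$$

Join two points from different lists when their cubes touch or coincide. To obtain a perfect matching, it suffices to check Hall's condition for nonempty sets of at most $\lceil K/2\rceil$ points on either side. Take such a set, let $A$ be the union of its cubes, and let $A^+$ be the union of $A$ and all cubes touching it.

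If $\gamma(A)>2/3$, then for large $K$, (4) gives enough neighbors inside $A$. Otherwise put $u=u(A)$ and $v=u(A^+)$. By (4), the number of neighbors minus the size of the set is at least
$$(\sqrt v+\sqrt u)(\sqrt v-\sqrt u-L).$$

Let $\Psi$ be the standard normal distribution function. Gaussian isoperimetry gives $\gamma(A^+)\ge\Psi(\Psi^{-1}(\gamma(A))+\rho)$. Hence $v/u\ge1+c$. If $u\le\sqrt K$, it gives the stronger bound $v/u\ge e^{c\sqrt{\log K}}$. Also, $A$ is occupied, so (4) implies $\sqrt u\ge1/(2L)$. It follows that
$$\sqrt v-\sqrt u\ge\min\Big\{cK^{1/4},\ \frac{e^{c\sqrt{\log K}}-1}{2L}\Big\}.$$
This exceeds $L$ for large $K$, which proves Hall's condition. □

Consider the first setting of Section 2.1, with a unique minimizer and with cost differences that are themselves $\kappa$-conditioned after centering. A group of fixed size chosen without looking at the data prefers some other solution with positive probability. By the law of large numbers, random grouping therefore leaves a positive limiting gap.

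In contrast, with probability tending to one, Algorithm 1 of [12] stops without solving any group larger than $\lceil1+\sqrt\kappa\rceil$. Indeed, it raises the size limit only when the attained bound equals its optimistic prediction, and hence is optimal for that limit. By Theorem 5 this bound is then $z^*$, so an optimal solution of the full problem is optimal for every group. Group optima are almost surely unique, so the algorithm collects this solution and terminates.

### 3.3 Sharpness

**Theorem 6.** *Let $1\le P<1+\sqrt\kappa$, $d\ge1$ and $\delta\ge0$. There is a $\kappa$-conditioned law on $\mathbb R^d$ for which program (1) has $\liminf_K\Delta_K(P)>0$ almost surely.*

*Proof.* Take a smooth potential on the line whose second derivative decreases from $\kappa$ on $(-\infty,-1]$ to $1$ on $[1,\infty)$. Let $g^1$ have the corresponding law, recentered. Let the other coordinates be independent standard Gaussians.

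For $h=g^1-\delta$, as $s\to\infty$,
$$\log\Pr(h>s)\sim-s^2/2,\qquad\log\Pr(h<-s)\sim-\kappa s^2/2 .$$
Since $(P-1)^2<\kappa$, we can fix $s>0$ such that
$$c_0=\tfrac1P\Pr\big(h>(P-1)s+1\big)-\Pr(h<-s)>0 .$$
Every group of at most $P$ scenarios satisfies
$$\Big(\sum_kh_k\Big)_+\ge\tfrac1P\#\{k:h_k>(P-1)s+1\}-\#\{k:h_k<-s\}.$$
To see this, note that the right side is at most one. It is positive only if some term exceeds $(P-1)s+1$ and none is below $-s$, and then the sum exceeds one.

Summing over groups and applying the law of large numbers gives $\limsup_K\max_{\mathcal M}z_{\mathcal M}\le-c_0$. Since $z^*\to0$, the claim follows. □

## 4 Rate of Convergence

We now assume $P\ge3$ and define
$$\varepsilon(n)=\begin{cases}n^{-(P-1)/d},&d>2(P-1),\\ n^{-1/2}\log(2n),&d\le2(P-1).\end{cases}$$
We first treat nearly Gaussian laws, and then decompose $\mu$ into such laws.

In Sections 4.1 and 4.2, $\nu_1,\dots,\nu_P$ are centered densities $e^{-V_i}$, with $V_i$ smooth and
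$$I\preceq\nabla^2V_i\preceq1.01\,I. \tag{5}$$
Constants in these two subsections depend only on $P$ and $d$. For $B\subseteq\{1,\dots,P\}$, put $\nu_B=\prod_{i\in B}\nu_i(x_i)$, and write $\nu$ for the full product.

### 4.1 A coupling with a density

**Lemma 7.** *Under (5), there is a coupling $\pi$ of $\nu_1,\dots,\nu_P$ that is supported on $\mathcal H$ and has a density $p$ there, with $p/\sqrt\nu\le Ce^{-c|x|^2}$. Its marginal on any nonempty proper subset $B$ has a density $p_B\le C\sqrt{\nu_B}$.*

*Proof.* We propagate Hessian bounds through the marginal equations, as is done for two-marginal entropic transport in [5, 6]. Put
$$q=\frac1{P-1},\qquad a=1-\frac1P-0.02,\qquad b=1-\frac1P+0.02 .$$
Let $\mathcal U$ be the set of tuples $(U_1,\dots,U_P)$ such that $U_i-a|x|^2/2$ and $b|x|^2/2-U_i$ are convex, $U_i(0)=0$, and $\nabla U_i(0)=0$. This set is convex, and compact under locally uniform convergence.

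For $U\in\mathcal U$, let $\pi_U$ be the unique centered probability measure on $\mathcal H$ that is an exponential tilt of $\exp(-\sum_iU_i(x_i))$. Write its density as a multiple of $\exp(-\sum_i\widetilde U_i(x_i))$, with each $\widetilde U_i-U_i$ linear. Its $i$th marginal is $e^{-U_i-R_i}$, where, up to an affine function,
$$R_i(x)=-\log\int_{\sum_{j\ne i}z_j=0}\exp\Big(-\sum_{j\ne i}\widetilde U_j(z_j-qx)\Big)\,dz .$$
We have $\sum_{j\ne i}|z_j-qx|^2=|z|^2+q|x|^2$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $R_i-qa|x|^2/2$ is convex. Since integrals of log-convex functions are log-convex, $qb|x|^2/2-R_i$ is also convex.

As $q\le1/2$, we have $1-qb\ge a$ and $1.01-qa\le b$. So replacing each $U_i$ by $V_i-R_i$, minus its first-order Taylor polynomial at zero, maps $\mathcal U$ into itself.

This map is continuous. Indeed, the centering tilt minimizes a uniformly strongly convex log-Laplace transform, so it depends continuously on $U$. The marginals then converge by dominated convergence, and pointwise convergence of these differentiable convex potentials implies locally uniform convergence of values and gradients.

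The Schauder–Tychonoff theorem gives a fixed point. There, the $i$th marginal of $\pi=\pi_U$ is a centered exponential tilt of the centered law $\nu_i$, so it equals $\nu_i$.

Finally, a centered density in dimension $D$ whose potential has Hessian between $aI$ and $bI$ has its mode within distance $\sqrt{D/a}$ of zero. Since $a>0.64$, we obtain $p(x)\le Ce^{-0.3|x|^2}$. Integrating over the fibers of the surjection $\mathcal H\to(\mathbb R^d)^B$ gives $p_B\le Ce^{-0.3|x_B|^2}$. In the same way, (5) gives $\sqrt{\nu_i(x)}\ge ce^{-0.26|x|^2}$. These bounds imply the lemma. □

### 4.2 Comparison with a planted grouping

For an array $x=(x_{ij})_{i\le P,\,j\le n}$ of vectors in $\mathbb R^d$, define
$$\operatorname{cost}(x)=\min_\sigma\Big(\sum_{j=1}^n\Big|\sum_{i=1}^Px_{i,\sigma_i(j)}\Big|^2\Big)^{1/2}.$$
Here $\sigma_1$ is the identity and $\sigma_2,\dots,\sigma_P$ are permutations. This function is $\sqrt P$-Lipschitz.

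**Proposition 8.** *If the entries are independent, $x_{ij}\sim\nu_i$, and (5) holds, then $\mathbb E\operatorname{cost}(x)\le C\sqrt n\,\varepsilon(n)$.*

*Proof.* *Step 1: smoothing.* Start from the coupling $\pi$ of Lemma 7 and run the diffusions
$$dX_i=-\nabla V_i(X_i)\,dt+\sqrt2\,dB_i$$
with independent Brownian motions. The law $\pi_t$ at time $t\in(0,1]$ still has marginals $\nu_i$. By stationarity, each component has mean squared displacement at most $Ct$. Thus
$$\mathbb E_{\pi_t}|X_1+\dots+X_P|^2\le Ct. \tag{6}$$

Relative to the process without drift, the path of component $i$ has Girsanov density
$$\exp\Big(\frac{V_i(X_0)-V_i(X_t)}2+\int_0^t\Big(\frac{\Delta V_i}2-\frac{|\nabla V_i|^2}4\Big)(X_s)\,ds\Big).$$
Its transition density from $x$ to $y$ is therefore at most
$$C\sqrt{\nu_i(y)/\nu_i(x)}\;(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)} .$$

Let $p_t$ be the density of $\pi_t$, and let $p_{B,t}$ be its marginals. Put $h=p_t/\sqrt\nu$ and $h_B=p_{B,t}/\sqrt{\nu_B}$. Since $\mathcal H$ has codimension $d$, the transition bound and Lemma 7 give
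$$\int h\le C,\qquad\sup h\le Ct^{-d/2},\qquad\sup h_B\le C\quad\text{for proper }B. \tag{7}$$

*Step 2: an entropy bound.* Draw independent tuples $y^1,\dots,y^n\sim\pi_t$ and independent uniform permutations $\sigma_2,\dots,\sigma_P$. Set $x_{i,\sigma_i(j)}=y^j_i$. Let $\mathbb Q_t$ be the law of this array, and let $\mathbb Q_\infty$ be the law with independent entries. Write $\mathcal L=d\mathbb Q_t/d\mathbb Q_\infty$, and let $\mathcal E_t=\mathbb E_{\mathbb Q_t}\log\mathcal L$ be the relative entropy. We claim that
$$\mathcal E_t\le C\big(\log(2n)+t^{-d/(2(P-1))}\big). \tag{8}$$

Put $W=p_t/\nu$ and $W_j=W(x_{1j},x_{2,\sigma_2(j)},\dots,x_{P,\sigma_P(j)})$. The conditional law of the permutations is
$$\Pr(\sigma\mid x)=\frac{\prod_jW_j}{(n!)^{P-1}\mathcal L(x)} .$$
We compare it with a sequential rule. For $j=1,\dots,n$, choose partners for $x_{1j}$ among the unused entries of the other rows, with probability proportional to $W$. This rule produces $\sigma$ with probability $\widehat\Pr(\sigma\mid x)=\prod_jW_j/Z_j$, where $Z_j$ is the normalizing sum at step $j$. With $m_j=n-j+1$, we have
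$$\mathcal L=\frac{\widehat\Pr(\sigma\mid x)}{\Pr(\sigma\mid x)}\prod_{j=1}^n\frac{Z_j}{m_j^{P-1}} .$$
Under the planted joint law of $(x,\sigma)$, the first factor has mean at most one. Jensen's inequality gives
$$\mathcal E_t\le\sum_j\log\big(\mathbb EZ_j/m_j^{P-1}\big).$$

Along the planted permutations,
$$Z_j=\sum_{k_2,\dots,k_P\ge j}W(y^j_1,y^{k_2}_2,\dots,y^{k_P}_P).$$
The equalities among the indices $j,k_2,\dots,k_P$ partition $\{1,\dots,P\}$ into blocks $B$. The corresponding term has mean
$$\int W\prod_Bp_{B,t}=\int h\prod_Bh_B .$$
There are three cases.

- If all indices are distinct, the mean is one.
- If all are equal, it is $\int h^2\le Ct^{-d/2}$ by (7). There is one such term.
- Otherwise it is at most $C$ by (7). These terms form a fraction at most $P^2/m_j$ of the total.

Therefore
$$\mathcal E_t\le\sum_{m=1}^n\log\Big(1+\frac Cm+\frac{Ct^{-d/2}}{m^{P-1}}\Big).$$
For $P\ge3$ and $A>0$, we have $\sum_{m\ge1}\log(1+(A/m)^{P-1})\le CA$ by comparison with the integral. This proves (8).

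*Step 3: removing the planted grouping.* Entries in the same row follow the same diffusion, so the dynamics commute with the permutations. Thus $\mathbb Q_t$ is itself a Langevin evolution. Its invariant law $\mathbb Q_\infty$ has a potential with Hessian at least $I$.

For such an evolution, the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\mathbb Q_t,\mathbb Q_{2t})^2\le t\,\mathcal E_t,\qquad\mathcal W_2(\mathbb Q_1,\mathbb Q_\infty)^2\le2\mathcal E_1 ;$$
see [10]. The first inequality holds because the squared Wasserstein speed is at most the entropy dissipation $-d\mathcal E_t/dt$. The second is Talagrand's transport inequality.

Let $t_0\le1$ be a power of two. By (6), the expected cost under $\mathbb Q_{t_0}$ is at most $C\sqrt{nt_0}$. Summing over $t=t_0,2t_0,\dots,1$ and using (8) gives
$$\mathbb E_{\mathbb Q_\infty}\operatorname{cost}\le C\sqrt{nt_0}+C\sqrt{\log(2n)}+C\sum_tt^{\frac12-\frac d{4(P-1)}} .$$
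If $d>2(P-1)$, take $t_0$ within a factor two of $n^{-2(P-1)/d}$. The sum is then at most a constant times its first term, and the right side is $O(n^{1/2-(P-1)/d})$. Otherwise take $t_0$ within a factor two of $1/n$, which gives $O(\log(2n))$. □

### 4.3 The general case

**Theorem 9.** *Suppose that Assumption A holds and $P>1+\sqrt\kappa$. Then*
$$\mathbb E\Delta_K(P)\le C\varepsilon(K),$$
*where $C$ depends on $\mu$, $P$ and $\sup|\Phi|$. If also $d>2(P-1)$, then for every $\kappa$-conditioned law, program (1) with $\delta=0$ satisfies*
$$\mathbb E\Delta_K(P)=\Theta\big(K^{-(P-1)/d}\big).$$

*Proof.* *Step 1: decomposition.* Let $Y=g+\tau G$, with $G$ independent of $g$ and $\tau>0$ small. Let $\mu_y$ be the law of $g$ given $Y=y$, and let $a(y)$ be its mean. If $e^{-V_\tau}$ is the density of $Y$, differentiation gives
$$a(y)=y-\tau^2\nabla V_\tau(y),\qquad\nabla^2V_\tau(y)=\tau^{-2}I-\tau^{-4}\operatorname{Cov}\mu_y .$$
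The Cramér–Rao and Brascamp–Lieb inequalities place $\operatorname{Cov}\mu_y$ between $(\beta+\tau^{-2})^{-1}I$ and $(\alpha+\tau^{-2})^{-1}I$. Hence
$$\frac\alpha{1+\alpha\tau^2}I\preceq\nabla^2V_\tau\preceq\frac\beta{1+\beta\tau^2}I .$$

Let $T_\tau$ be the optimal transport map from $\gamma$ to the law of $Y$. By Caffarelli's theorem, the Jacobian of $a\circ T_\tau$ lies within operator distance $O(\tau^2)$ of the convex set defined by (3). Since $\sqrt\kappa<P-1$, Lemma 3 applies to this convex neighborhood when $\tau$ is small. We obtain copies $Y_1,\dots,Y_P$ of $Y$ with $\sum_ia(Y_i)=0$.

Tile $\mathbb R^{Pd}$ by cubes $Q_\ell$ of side $\rho$. Let $w_\ell$ be the probability that $(Y_1,\dots,Y_P)\in Q_\ell$, and discard cubes with $w_\ell=0$. Define
$$\nu_{\ell i}=\mathbb E\big[\mu_{Y_i}\mid(Y_1,\dots,Y_P)\in Q_\ell\big],$$
and let $b_{\ell i}$ be the mean of $\nu_{\ell i}$. Then
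$$\mu=\sum_\ell w_\ell\nu_{\ell i},\qquad\sum_ib_{\ell i}=0,\qquad\sum_{\ell,i}\sqrt{w_\ell}\,(1+|b_{\ell i}|)<\infty. \tag{9}$$
The series converges because $Y$ has Gaussian tails and $a$ is Lipschitz.

The potential of $\nu_{\ell i}$ has the form
$$V(x)+\frac{|x|^2}{2\tau^2}-\log\int e^{\langle x,y\rangle/\tau^2}\,\zeta(dy),$$
where $\zeta$ is a finite measure on a cube of side $\rho$ in $\mathbb R^d$. The Hessian of the logarithm is $\tau^{-4}$ times a covariance matrix on this cube. So the full Hessian lies between $\tau^{-2}(1-d\rho^2/\tau^2)I$ and $\tau^{-2}(1+\beta\tau^2)I$. Choose $\tau$, and then $\rho$, small enough. After centering and one common rescaling, all the laws $\nu_{\ell i}$ satisfy (5).

*Step 2: the upper bound.* Divide the sample into $P$ batches of size $n=\lfloor K/P\rfloor$, leaving the remainder as singletons. By (9), we may generate each point of batch $i$ by drawing a label $\ell$ with probability $w_\ell$ and then sampling from $\nu_{\ell i}$.

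Let $n_{\ell i}$ count label $\ell$ in batch $i$, and put $n_\ell=\min_in_{\ell i}$. Conditionally on the labels, group the first $n_\ell$ points with label $\ell$ from each batch using Proposition 8. The means $b_{\ell i}$ cancel. By the Cauchy–Schwarz inequality, when $n_\ell\ge1$ these groups contribute at most
$$Cn_\ell\,\varepsilon(n_\ell)\le Cn\varepsilon(n)\sqrt{n_\ell/n}$$
to the conditional mean of $\sum_m|S_m|$. Here we used that $\sqrt m\,\varepsilon(m)$ is nondecreasing. Averaging over the labels bounds this contribution by $Cn\varepsilon(n)\sqrt{w_\ell}$.

Make every unused point a singleton. The counts $n_{\ell i}$ are binomial with the same mean, so $\mathbb E(n_{\ell i}-n_\ell)\le C\sqrt{nw_\ell}$. Each such point has conditional mean norm at most $C(1+|b_{\ell i}|)$. Summing with (9) gives
$$\mathbb E\sum_m|S_m|\le C\big(n\varepsilon(n)+\sqrt n\big)\le CK\varepsilon(K).$$
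Lemma 1 now gives the upper bound.

*Step 3: the lower bound.* Let $\bar g$ be the sample mean. In program (1) with $\delta=0$, we have $z^*\ge-|\bar g|$ and
$$-Kz_{\mathcal M}=\sum_m\max_j(S_m^j)_+\ge\frac1{2d}\sum_{m,j}\big(|S_m^j|+S_m^j\big).$$
Hence every grouping satisfies
$$z^*-z_{\mathcal M}\ge\frac1{2dK}\sum_m|S_m|-C|\bar g| .$$

A sum of independent copies of $g$ has density at most $\sup e^{-V}$. So the expected number of nonempty sets of at most $P$ scenarios whose sum has norm at most $s$ is at most $CK^Ps^d$. Choose $s=cK^{-(P-1)/d}$ so that this is at most $K/(2P)$.

Every admissible partition has at least $K/P$ groups, and therefore
$$\mathbb E\min_{\mathcal M}\sum_m|S_m|\ge\frac{sK}{2P}.$$
Finally, $\mathbb E|\bar g|=O(K^{-1/2})$, which is $o(s)$ when $d>2(P-1)$. □

## 5 Conclusion

For sampled programs satisfying Assumption A, optimal grouping closes the nonanticipativity gap asymptotically once $P\ge1+\sqrt\kappa$. Below this size it can fail, even with optimized multipliers. The obstruction is already one-dimensional: a scenario far out in a wide tail needs about $\sqrt\kappa$ partners from the narrow opposite tail. Lemma 2 shows that higher dimensions require no larger groups. Dimension enters instead through the number of scenarios, as the rate $K^{-(P-1)/d}$ shows for $P>1+\sqrt\kappa$ and $d>2(P-1)$.

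We have not determined the sharp rate when $d\le2(P-1)$, or at the boundary $P=1+\sqrt\kappa$. It would also be useful to know whether a polynomial time grouping rule attains the rate of Theorem 9.
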